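# On Absolute Convergence of Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic gradient descent (SGD), the stochastic heavy-ball method (SHB), or stochastic Nesterov's accelerated gradient method (SNAG) is run on a smooth convex function with square-summable step sizes, the series $\sum_t\alpha_t\nabla f(x_t)$ converges almost surely. We ask when it converges *absolutely*, that is, when the motion caused by the objective has finite length. We answer this for general smooth convex functions on $\mathbb R^d$, $d\ge2$, under the ABC condition on the noise, with no growth or Kurdyka–Łojasiewicz assumption. For decreasing step sizes and any fixed momentum, there are three regimes. If $C>0$, absolute convergence holds on every problem if and only if $\sum_t\alpha_t^{3/2}<\infty$. If $C=0<A$, it holds on every problem if and only if $\alpha_t=O(t^{-1/2})$. If $A=C=0$, it holds for all small step sizes, and the trajectory itself has finite length. We also show that, for $1<p<2$ and $C>0$, the trajectory has finite $p$-variation on every problem if and only if $\sum_t\alpha_t^p<\infty$.

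## 1. Introduction

An almost sure convergence theorem says where a run of a stochastic gradient method ends. It says much less about how far the run travels. Without noise this is well understood: gradient descent on a smooth convex function on $\mathbb R^d$ travels a finite distance, however flat the function is near its minimizers.

Liu and Yuan (2022) gave a unified almost sure analysis of SGD, SHB, and SNAG. They showed that $\sum_t\alpha_t\|\nabla f(x_t)\|^2<\infty$ and that the accumulated noise $\sum_t\alpha_t(g_t-\nabla f(x_t))$ converges. For convex $f$ and $\alpha_t=\Theta(t^{-2/3-\varepsilon})$, they also showed that the iterates converge. Consequently the series $\sum_t\alpha_t\nabla f(x_t)$ converges, possibly because of cancellations. In this paper, we ask whether the *drift length*
$$\Lambda:=\sum_{t=1}^\infty\alpha_t\|\nabla f(x_t)\|$$
is finite. For deterministic gradient descent, $\Lambda$ is the length of the trajectory.

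No dimension-free estimate can prove that $\Lambda<\infty$, because this fails in Hilbert space even without noise (Remark 1). The deterministic proof does not apply either. It requires the trajectory to approach each of its own future points monotonically, and both noise and momentum destroy this property.

### 1.1 Related work

Almost sure analysis of SGD rests on the supermartingale theorem of Robbins and Siegmund (1971). Rates on general convex functions were obtained by Sebbouh et al. (2021) and Liu and Yuan (2022), and Ou et al. (2026) proved that the last-iterate exponent $1/3$ of the latter is optimal for SGD. Neri et al. (2026) gave quantitative fluctuation bounds for stochastic iterations under compactness. These works do not address length.

Finite length of convex gradient curves in $\mathbb R^d$ is due to Manselli and Pucci (1991) and Daniilidis et al. (2015), who used the mean width of the remaining part of the curve. Our Lemma 1 adapts their argument. Gupta et al. (2021) treated gradient descent on convex functions and the heavy-ball method on strongly convex functions. Ryu (2026) showed that the Nesterov flow, whose friction vanishes, can have infinite length on a convex function.

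The results on length that we know for stochastic methods impose additional geometry. Oymak and Soltanolkotabi (2019) considered least squares under spectral conditions on a Jacobian. Closest to our question, Fest et al. (2023) studied finite length of SGD for $A=C=0$ under the Kurdyka–Łojasiewicz property. Smooth convex functions can fail that property, already in the plane (Bolte et al., 2010). We are not aware of earlier results on $\Lambda$ for stochastic gradients of general convex functions.

### 1.2 Contributions

Table 1 summarizes the main results, which hold for SGD, SHB, and SNAG alike.

- We prove that $\mathbb E\Lambda<\infty$ under a step size condition determined by which constants in the ABC condition vanish (Theorem 1).
- We prove that every admissible schedule violating this condition gives $\Lambda=\infty$ almost surely on some problem (Theorem 2).
- We determine when the trajectory has finite $p$-variation, $1<p<2$ (Theorem 3). This also covers schedules for which $\Lambda=\infty$.

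| Noise | Condition for $\Lambda<\infty$ on every problem | For $\alpha_t=\Theta(t^{-\theta})$ | Finite trajectory length on every problem |
|---|---|---|---|
| $C>0$ | $\sum_t\alpha_t^{3/2}<\infty$ (necessary and sufficient) | $\theta>2/3$ | no |
| $C=0<A$ | $\alpha_t=O(t^{-1/2})$ (necessary and sufficient) | $\theta\ge1/2$ | no |
| $A=C=0$ | small step sizes suffice | $\theta\ge0$ | yes |

*Table 1: Almost sure results for smooth convex functions on $\mathbb R^d$, $d\ge2$.*

In particular, the exponent $2/3$, which Liu and Yuan use to obtain their last-iterate rate, is also the exact threshold for absolute convergence.

### 1.3 Problem statement and assumptions

We minimize $f:\mathbb R^d\to\mathbb R$. Starting from a deterministic $x_1$ and $v_1=0$, the methods are
$$v_{t+1}=\beta v_t-\alpha_tg_t,\qquad x_{t+1}=x_t+v_{t+1}+\nu(v_{t+1}-v_t),\tag{1}$$
where $\beta\in[0,1)$ and $\nu\in\{0,\beta\}$. The choice $\nu=0$ is SHB, and $\beta=0$ is SGD. The choice $\nu=\beta$ is SNAG: with $\hat x_t=x_t-\beta v_t$, it reads $\hat x_{t+1}=x_t-\alpha_tg_t$ and $x_{t+1}=\hat x_{t+1}+\beta(\hat x_{t+1}-\hat x_t)$.

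**Assumption 1 (smoothness and convexity).** The function $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at some $x_*$.

**Assumption 2 (ABC condition; Khaled and Richtárik, 2023).** There is a filtration $\{\mathcal F_t\}$ such that $g_t$ is $\mathcal F_{t+1}$-measurable and, writing $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$,
$$\mathbb E_tg_t=\nabla f(x_t),\qquad\mathbb E_t\|g_t\|^2\le A(f(x_t)-f^*)+B\|\nabla f(x_t)\|^2+C,$$
where $A,C\ge0$ and, without loss of generality, $B\ge1$.

**Assumption 3 (step sizes).** The $\alpha_t>0$ are deterministic, $\sum_t\alpha_t=\infty$, and there is an $M\ge1$ such that $\alpha_t\le M\alpha_s$ whenever $s\le t$.

The case $C=0$ includes smooth convex sample losses with a common minimizer, and $A=C=0$ is the strong growth condition. Assumption 3 allows every nonincreasing nonsummable schedule and every schedule $\Theta(t^{-\theta})$ with $\theta\in[0,1]$.

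We use a standard change of variables, as in Liu and Yuan (2022). With $\gamma_t=\frac{\alpha_t}{1-\beta}$, $\kappa=\frac\beta{1-\beta}-\nu\ge0$, and $z_t=x_t+\kappa v_t$, recursion (1) becomes
$$v_{t+1}=\beta v_t-(1-\beta)\gamma_tg_t,\qquad z_{t+1}=z_t-\gamma_tg_t.\tag{2}$$
All iterates are square integrable, by induction. We write $S_t=\sum_{i<t}\gamma_i$ and $\bar\gamma_t=\sup_{i\ge t}\gamma_i$. The letter $K$ denotes finite deterministic constants that may change from line to line. They never depend on a time index or a scale.

## 2. Lemmas on gradient flows and their stochastic approximation

Let $\Phi_sx$ be the solution at time $s\ge0$ of $\dot w=-\nabla f(w)$, $w(0)=x$. The following facts are classical. Their short proofs are recalled in Appendix A.

**Proposition 1.** Under Assumption 1, for all $x,w\in\mathbb R^d$ and $0\le r\le s$:

- (a) $\|\Phi_sx-\Phi_sw\|\le\|x-w\|$;
- (b) $\|\Phi_sx-w\|^2\le\|x-w\|^2-2s\,(f(\Phi_sx)-f(w))$;
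- (c) $\|\Phi_rx-\Phi_sx\|\le\|x-\Phi_sx\|$;
- (d) $s\|\nabla f(\Phi_sx)\|\le\|x-\Phi_sx\|$.

Our Lyapunov function is half the mean width of the gradient curve issued from $x$:
$$\Psi(x)=\int_{\mathbb S^{d-1}}\sup_{s\ge0}\,\langle u,\Phi_sx-x_*\rangle\,\omega(du),$$
where $\omega$ is the uniform probability measure on the unit sphere.

**Lemma 1.** Under Assumption 1, $\Psi$ is $1$-Lipschitz and $0\le\Psi(x)\le\|x-x_*\|$. There is a $c_d\in(0,1)$, depending only on $d$, such that
$$\Psi(\Phi_sx)\le\Psi(x)-c_d\|x-\Phi_sx\|\qquad\text{for all }x\in\mathbb R^d,\ s\ge0.$$

The proof is in Appendix A. The decrease of $\Psi$ is the classical mean-width estimate. The Lipschitz property is what allows us to use it off the flow, since leaving a gradient curve by $\varepsilon$ raises $\Psi$ by at most $\varepsilon$.

The next lemma measures how far the iterates leave the flow. Define
$$q_t=L\kappa^2\gamma_t\|v_t\|^2+\gamma_t^2\,\mathbb E_t\|g_t\|^2.$$

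**Lemma 2.** Under Assumptions 1 and 2, every square-integrable $\mathcal F_t$-measurable $w$ satisfies
$$\mathbb E_t\|z_{t+1}-w\|^2\le\|z_t-w\|^2-2\gamma_t(f(z_t)-f(w))+q_t,\tag{3}$$
$$\mathbb E_t\|z_{t+1}-\Phi_{\gamma_t}w\|^2\le\|z_t-w\|^2+q_t.\tag{4}$$

Inequality (4) comes from adding two variational inequalities, a device familiar from the error analysis of gradient flows (Nochetto et al., 2000). It has no Gronwall factor, so it can be iterated over arbitrarily long times.

The last lemma is a version of the energy estimate of Liu and Yuan (2022). Define
$$Y_t=f(z_t)-f^*+\|v_t\|^2,\qquad D_t=\gamma_t\|\nabla f(x_t)\|^2+\|v_t\|^2,\qquad n_t=\gamma_t^2(AY_t+C).$$

**Lemma 3.** Let Assumptions 1 and 2 hold and put $c=(1-\beta)/4$. There is a $\gamma_*\in(0,1]$, depending only on $L,B,\beta$, such that $\gamma_t\le\gamma_*$ implies
$$q_t\le K(D_t+n_t),\qquad\mathbb E_tY_{t+1}\le Y_t-cD_t+Kn_t.\tag{5}$$
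If $\gamma_t\le\gamma_*$ for all large $t$, $A\gamma_t\to0$, and $\sum_tC\gamma_t^2<\infty$, then
$$\sup_t\mathbb E\big[\|z_t-x_*\|^2+\|g_t\|^2\big]<\infty,\qquad\sum_t\gamma_t\,\mathbb EY_t<\infty.\tag{6}$$

Lemmas 2 and 3 are proved in Appendix B.

## 3. Absolute convergence analysis for stochastic gradient methods

### 3.1 Sufficient conditions

**Theorem 1.** Consider the iterates (1) under Assumptions 1–3. Then $\mathbb E\Lambda<\infty$, and hence $\Lambda<\infty$ almost surely, in each of the following cases:

1. $\sum_t\alpha_t^{3/2}<\infty$;
2. $C=0$ and $\alpha_t=O(t^{-1/2})$;
3. $A=C=0$ and $\alpha_t\le(1-\beta)\gamma_*$ for all large $t$.

**Proof.** In all three cases, (6) holds. We divide time into blocks on which $S_t$ doubles and restart the gradient flow at the beginning of each block. We show that the displacements of these flows are summable, and then that they control the drift length.

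Let $T_k=\min\{t:S_t\ge2^k\}$, $I_k=\{T_k,\dots,T_{k+1}-1\}$, and $J_k=I_k\cup I_{k+1}\cup I_{k+2}$. Throughout, $k\ge k_0$, where $k_0\ge2$ is so large that $\gamma_t\le\gamma_*$ for $t\ge T_{k_0}-1$. Then $2^k\le S_{T_k}\le2^k+1$, so
$$\Gamma_k:=\sum_{t\in I_k}\gamma_t\in[2^{k-1},2^{k+1}],\qquad\tau_k:=\sum_{t\in J_k}\gamma_t\in[2^k,2^{k+3}].$$
Assumption 3 gives $\Gamma_k(\bar\gamma_{T_{k+1}}/M)^{1/2}\le\sum_{t\in I_k}\gamma_t^{3/2}$. In case 2, the product $\gamma_tS_t$ is bounded. Therefore
$$\sum_k2^k\bar\gamma_{T_k}^{1/2}<\infty\ \text{ in case 1},\qquad\bar\gamma_{T_k}\le K2^{-k}\ \text{ in case 2}.\tag{7}$$
Write $\mathbb E^k=\mathbb E_{T_k}$, and set
$$\bar Y_k=\frac1{\Gamma_k}\sum_{t\in I_k}\gamma_tY_t,\qquad N_k=\mathbb E^k\sum_{t\in J_k}n_t,\qquad R_k=\mathbb E^k\sum_{t\in J_k}(D_t+n_t).$$

*Step 1: the perturbations are summable.* Sum the second inequality of (5) from a time $s\in I_k$ to $s'-1$, where $s'\in I_{k+2}$. Averaging over $s$ and $s'$ with weights $\gamma_s/\Gamma_k$ and $\gamma_{s'}/\Gamma_{k+2}$ gives
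$$c\,\mathbb E^k\sum_{t\in I_{k+1}}D_t\le\mathbb E^k\big[\bar Y_k-\bar Y_{k+2}\big]+KN_k.\tag{8}$$
By (6),
$$\mathbb E\bar Y_k\le K2^{-k},\qquad\mathbb EN_k\le K\bar\gamma_{T_k}(A+C2^k).\tag{9}$$
Thus $\sum_k(\mathbb EN_k)^{1/2}<\infty$, by (7) in cases 1 and 2 and because $N_k=0$ in case 3. Applying (8) at $k-1$, $k$, and $k+1$ gives
$$\mathbb ER_k\le K\big(2^{-k}+\mathbb EN_{k-1}+\mathbb EN_k+\mathbb EN_{k+1}\big),\qquad k>k_0.$$
By Jensen's inequality,
$$\sum_k\mathbb E\sqrt{R_k}<\infty.\tag{10}$$

*Step 2: the displacements are summable.* Define
$$y_k=\Phi_{\tau_k}z_{T_k},\qquad\ell_k=\|y_k-z_{T_k}\|,\qquad\varepsilon_k=\|z_{T_{k+3}}-y_k\|.$$
Both $y_k$ and $\ell_k$ are $\mathcal F_{T_k}$-measurable. Iterating (4) and using (5), we obtain
$$\mathbb E^k\big\|z_t-\Phi_{S_t-S_{T_k}}z_{T_k}\big\|\le K\sqrt{R_k},\qquad T_k\le t\le T_{k+3}.\tag{11}$$
In particular, $\mathbb E^k\varepsilon_k\le K\sqrt{R_k}$. Lemma 1 gives
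$$c_d\,\ell_k\le\Psi(z_{T_k})-\Psi(y_k)\le\Psi(z_{T_k})-\Psi(z_{T_{k+3}})+\varepsilon_k.$$
The terms in $\Psi$ telescope, and $\Psi\ge0$. Hence (10) implies
$$\sum_k\mathbb E[\ell_k+\varepsilon_k]<\infty.\tag{12}$$

*Step 3: from displacement to length.* We estimate the right-hand side of (8) again, now relative to the level $\phi_k=f(y_k)-f^*$. Take $w=y_k$ in (3), and use (5) and $\gamma_t\|v_t\|^2\le D_t$. For $T_k<t'\le T_{k+3}$, this yields
$$2\,\mathbb E^k\sum_{t=T_k}^{t'-1}\gamma_t(Y_t-\phi_k)\le\ell_k^2+KR_k.\tag{13}$$
The choice $t'=T_{k+1}$ gives $\mathbb E^k\bar Y_k-\phi_k\le K2^{-k}(\ell_k^2+R_k)$.

For a lower bound, Proposition 1(d) gives $\|\nabla f(y_k)\|\le2^{-k}\ell_k$. For $t\in J_k$, Proposition 1(c) and (11) give $\mathbb E^k\|z_t-y_k\|\le\ell_k+K\sqrt{R_k}$. By convexity, $Y_t-\phi_k\ge-\|\nabla f(y_k)\|\,\|z_t-y_k\|$, so
$$\mathbb E^k\bar Y_{k+2}-\phi_k\ge-2^{-k}\ell_k\big(\ell_k+K\sqrt{R_k}\big).$$
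When both bounds are inserted in (8), the level $\phi_k$ cancels. The Cauchy–Schwarz inequality then gives
$$\mathbb E^k\sum_{t\in I_{k+1}}\gamma_t\|\nabla f(x_t)\|\le\Big(\Gamma_{k+1}\,\mathbb E^k\sum_{t\in I_{k+1}}D_t\Big)^{1/2}\le K\Big(\ell_k+\sqrt{R_k}+\sqrt{2^kN_k}\Big).$$
In view of (10) and (12), it remains to show that $\sum_k\mathbb E\sqrt{2^kN_k}<\infty$.

*Step 4: the noise term.* In case 3 we have $N_k=0$. In case 1, (9) gives $\mathbb E\sqrt{2^kN_k}\le K2^k\bar\gamma_{T_k}^{1/2}$, which is summable by (7).

In case 2, the bound (9) is insufficient, and we use (12) once more. Let $H_k=\sqrt{2^k\phi_k}$. By (7), and by (13) with $t'=T_{k+3}$,
$$2^kN_k\le K\,\mathbb E^k\sum_{t\in J_k}\gamma_tY_t\le K\big(H_k^2+\ell_k^2+R_k\big).$$
It therefore suffices to show that $\sum_k\mathbb EH_k<\infty$. By convexity,
$$\phi_k\le\phi_{k+3}+\|\nabla f(y_k)\|\,\|y_k-y_{k+3}\|\le\phi_{k+3}+2^{-k}\ell_k(\varepsilon_k+\ell_{k+3}).$$
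Multiplying by $2^k$ and taking square roots,
$$H_k\le8^{-1/2}H_{k+3}+\ell_k+\varepsilon_k+\ell_{k+3}.$$
Proposition 1(b) with $w=x_*$ gives $H_k\le\|z_{T_k}-x_*\|$, so $\sup_k\mathbb EH_k<\infty$ by (6). For every $m$, it follows that
$$(1-8^{-1/2})\sum_{k=k_0}^m\mathbb EH_k\le3\sup_k\mathbb EH_k+\sum_k\mathbb E[2\ell_k+\varepsilon_k].$$
The right-hand side is finite by (12) and does not depend on $m$. ∎

**Corollary 1.** In the setting of Theorem 1, let $x_t^\circ$ be the sequence produced by (1) when each input $g_t$ is replaced by the noise $g_t-\nabla f(x_t)$. Then the sequence $x_t-x_t^\circ$ has finite expected length. In case 3, moreover, $\mathbb E\sum_t\|x_{t+1}-x_t\|<\infty$.

**Proof.** For arbitrary inputs, (1) and (2) give
$$\sum_t\|x_{t+1}-x_t\|\le3\sum_t\|v_t\|\le3\sum_t\gamma_t\|g_t\|.$$
By linearity, $x_t-x_t^\circ$ is the output of (1) started at $0$ with inputs $\nabla f(x_t)$, which proves the first claim. In case 3, use $\mathbb E_t\|g_t\|\le\sqrt B\,\|\nabla f(x_t)\|$. ∎

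**Remark 1.** The dimension enters the proof only through $c_d$, and the step size conditions do not involve it. Finite dimension is nevertheless essential. On $\ell^2$, take $f(x)=\frac12\sum_j4^{-j}(x^{(j)})^2$ and $x_1=(1/j)_{j\ge1}$, and run exact gradient descent with $\alpha_t\le1$. While $4^j/8\le S_t<4^j/2$, the $j$th coordinate is at least $1/(2j)$. These disjoint periods each contribute at least a constant multiple of $1/j$ to $\Lambda$, so $\Lambda=\infty$. Compare the quadratic lower bounds of Gupta et al. (2021).

### 3.2 Necessary conditions

We rely on two lemmas, proved in Appendix C.

**Lemma 4.** Let $X_t$ be centered real Gaussian variables with arbitrary dependence, and let $p\ge1$. If $\sum_t\mathbb E|X_t|^p=\infty$, then $\sum_t|X_t|^p=\infty$ almost surely.

**Lemma 5.** Let Assumption 3 hold. Run (1) on $\mathbb R$ from $x_1=0$ with $g_t=Lx_t+\sigma_t\zeta_t$, where the $\sigma_t\ge0$ are deterministic and the $\zeta_t$ are independent standard Gaussian variables. If
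$$\sup_{m}\Big(\min_{t\le m}\sigma_t\Big)\sum_{t\le m}\gamma_t^{3/2}=\infty,\tag{14}$$
then $\sum_t\gamma_t|x_t|=\infty$ almost surely.

Below, a *problem* consists of a function, an initial point, and stochastic gradients satisfying Assumptions 1 and 2 with the given constants.

**Theorem 2.** Fix $d\ge2$, $L>0$, constants $A,B,C$, a method (1), and step sizes satisfying Assumption 3.

1. If $C>0$ and $\sum_t\alpha_t^{3/2}=\infty$, there is a problem on which $\Lambda=\infty$ almost surely.
2. If $A>0$ and $\sup_t\sqrt t\,\alpha_t=\infty$, there is a problem on which $\Lambda=\infty$ almost surely.
3. If $A+C>0$, there is a problem on which $\sum_t\|x_{t+1}-x_t\|=\infty$ almost surely.

**Proof.** Denote the first two coordinates of $x$ by $a$ and $b$. We take
$$f(x)=h(a)+\tfrac L2b^2,\qquad x_1=\mathbf e_1,\qquad g_t=\nabla f(x_t)+\sigma_t\zeta_t\,\mathbf e_2,$$
where $h$ is convex and $L$-smooth with minimum $0$. The sequence $a_t$ is deterministic. Either choice $\sigma_t^2=C$ or $\sigma_t^2=Ah(a_t)$ satisfies Assumption 2, and $b_t$ then follows the recursion of Lemma 5. Since $\|\nabla f(x_t)\|\ge L|b_t|$, parts 1 and 2 reduce to verifying (14).

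1\. Take $h=0$ and $\sigma_t^2=C$.

2\. Take $\sigma_t^2=Ah(a_t)$. We construct $h$ so that the first coordinate converges slowly and keeps supplying noise to the second.

Let $\eta=1/(1+\kappa)$ and $r_j=16^{-j}$. For integers $m_1<m_2<\cdots$ to be chosen, set $\lambda_j=1/(4S_{m_j+1})$. We require $m_1$ to be so large that $\lambda_1\le L$ and $4\lambda_1\bar\gamma_1\le\eta(1-\beta)$. Let $h$ be the $C^1$ function that vanishes on $(-\infty,0]$, has $h''=\lambda_j$ on $(r_{j+1},r_j)$ for $j\ge1$, and has $h''=\lambda_1$ on $(r_1,\infty)$. It is convex, nondecreasing, and $L$-smooth. Moreover, $h'(a)\le\lambda_1a$ for $a\ge0$, and
$$h'(a)\le\lambda_ja\quad(0\le a\le r_j),\qquad h(r_j/8)\ge\lambda_jr_j^2/512.$$

In the rest of this part, $z_t$ and $v_t$ denote first coordinates. Since $h'\ge0$, we have $v_t\le0$ and $z_t$ is nonincreasing. We claim that $z_t>0$ and $|v_t|\le\eta z_t$ for all $t$. This holds for $t=1$. If it holds at time $t$, then $z_t\le a_t\le2z_t$, and (2) gives
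$$z_{t+1}\ge(1-2\lambda_1\bar\gamma_1)z_t\ge z_t/2,$$
$$|v_{t+1}|\le(\beta\eta+2\lambda_1\bar\gamma_1)z_t\le\eta(1-2\lambda_1\bar\gamma_1)z_t\le\eta z_{t+1}.$$
This proves the claim.

Fix $j$. At the first time $s$, if any, with $z_s\le r_j/2$, we have $z_s\ge r_j/4$. From then on $a_t\le r_j$, so $z_{t+1}\ge(1-2\lambda_j\gamma_t)z_t$. Consequently, for all $t\le m_j$,
$$a_t\ge z_t\ge\frac{r_j}4\big(1-2\lambda_jS_{m_j+1}\big)=\frac{r_j}8.$$
It follows that
$$\min_{t\le m_j}\sigma_t\ge\sqrt{\frac A{2048}}\;\frac{r_j}{\sqrt{S_{m_j+1}}}.\tag{15}$$
By Assumption 3, $\sum_{t\le m}\gamma_t^{3/2}\ge S_{m+1}\sqrt{\gamma_m/M}$ and $S_{m+1}\ge m\gamma_m/M$. Hence
$$S_{m+1}^{-1/2}\sum_{t\le m}\gamma_t^{3/2}\ge\frac{\sqrt m\,\gamma_m}M.$$
By hypothesis, we can choose the $m_j$ so that $r_j\sqrt{m_j}\,\gamma_{m_j}\ge j$. Then (15) implies (14).

3\. The increment $b_{t+1}-b_t$ is a centered Gaussian variable in which $\zeta_t$ has coefficient $-(1+\nu)\alpha_t\sigma_t$. By Lemma 4, it suffices to arrange that $\sum_t\alpha_t\sigma_t=\infty$. If $C>0$, use the problem of part 1. If $A>0$, use the construction of part 2, now choosing the $m_j$ so that $r_j\sqrt{S_{m_j+1}}\ge j$, and apply (15). ∎

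**Remark 2.** Part 1 also holds for $d=1$, but part 2 needs two dimensions. Consider SGD with $d=1$, $C=0$, and $\alpha_t\le1/(A+BL)$, and put $u_t=|x_t-x_*|$. Since $f(x_t)-f^*\le u_t|f'(x_t)|$ and $|f'(x_t)|\le Lu_t$,
$$\mathbb E_tu_{t+1}^2\le u_t^2-\alpha_tu_t|f'(x_t)|\le\big(u_t-\tfrac12\alpha_t|f'(x_t)|\big)^2.$$
Taking square roots and summing gives $\mathbb E\Lambda\le2u_1$, even for constant step sizes.

## 4. Variation analysis of the trajectories

When $C>0$, the trajectory can have infinite length, and for $\alpha_t=\Theta(t^{-\theta})$ with $\theta\in(\frac12,\frac23]$ so can its drift. A suitable measure of its size is then the $p$-variation
$$V_p(x)=\sup_{m,\ s_0<\dots<s_m}\Big(\sum_{i=1}^m\|x_{s_i}-x_{s_{i-1}}\|^p\Big)^{1/p}.$$
For $1<p<2$, a martingale has finite $p$-variation if the $p$th moments of its increments are summable (Lépingle, 1976; Pisier and Xu, 1988). We show that the corresponding condition on the step sizes suffices on every smooth convex objective. The counting of jumps by stopping times is borrowed from that literature.

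**Theorem 3.** Consider the iterates (1) under Assumptions 1–3, and let $1<p<2$. If $\sum_t\alpha_t^p<\infty$, then $V_p(x)<\infty$ almost surely. If $\sum_t\alpha_t^p=\infty$ and $C>0$, there is a problem on which $V_p(x)=\infty$ almost surely.

**Proof.** For the second claim, take the problem of Theorem 2, part 1. The increments of $b_t$ are centered Gaussian with standard deviation at least $\sqrt C\,\alpha_t$, so Lemma 4 applies.

For the first claim, note that (6) holds. Define $\rho_1=\bar\gamma_1$ and $\rho_{t+1}=\beta\rho_t+(1-\beta)\bar\gamma_t$. By induction, $\rho_t$ is nonincreasing and $\rho_t\ge\bar\gamma_t$. Since $\rho_{t+1}^p\le\beta\rho_t^p+(1-\beta)M^p\gamma_t^p$, we have $\sum_t\rho_t^p<\infty$.

By (2), (6), and Minkowski's inequality, $\mathbb E\|v_t\|^2\le K\rho_t^2$, and hence $\mathbb Eq_t\le K\rho_t^2$. In particular, $\sum_t\|v_t\|^p<\infty$ almost surely. Thus $V_p(v)<\infty$, and it suffices to show that $V_p(z)<\infty$.

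Fix $\delta\in(0,1]$. Let $t_0$ be the first index with $\rho_{t_0}\le\delta$, and let $t_{i+1}$ be the first $t>t_i$ with $\|z_t-z_{t_i}\|\ge\delta$, or $\infty$ if there is none. Restart the flow at these times, setting
$$w_t=\Phi_{S_t-S_{t_i}}z_{t_i}\quad(t_i\le t<t_{i+1}),\qquad\varepsilon_i=\big\|z_{t_i}-\Phi_{S_{t_i}-S_{t_{i-1}}}z_{t_{i-1}}\big\|\quad(t_i<\infty).$$
The sequence $w_t$ is adapted and square integrable. For a fixed $T>t_0$, let $m$ be the number of $i\ge1$ with $t_i\le T$. Telescoping gives
$$\sum_{t=t_0}^{T-1}\Big(\|z_{t+1}-\Phi_{\gamma_t}w_t\|^2-\|z_t-w_t\|^2\Big)=\sum_{i=1}^m\varepsilon_i^2+\|z_T-w_T\|^2.$$
Therefore (4) implies $\mathbb E\sum_{i\le m}\varepsilon_i^2\le K\sum_{t\ge t_0}\rho_t^2$. On the other hand, Lemma 1 gives, for $1\le i\le m$,
$$\Psi(z_{t_i})-\Psi(z_{t_{i-1}})\le-c_d(\delta-\varepsilon_i)+\varepsilon_i\le-\frac{c_d\delta}2+\frac{2\varepsilon_i^2}{c_d\delta}.$$
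Summing over $i$ and using $\mathbb E\Psi(z_{t_0})\le K$, we obtain, uniformly in $T$,
$$\mathbb Em\le K\Big(\delta^{-1}+\delta^{-2}\sum_{t\ge t_0}\rho_t^2\Big).$$

Let $Q(\delta)$ be the supremum of the number of disjoint intervals $(s,t]$ with $\|z_t-z_s\|\ge2\delta$. Each such interval either has $s<t_0$ or contains some $t_i$ with $i\ge1$. Letting $T\to\infty$ gives
$$\mathbb EQ(\delta)\le K\Big(\delta^{-1}+\sum_t\min\{1,\rho_t^2/\delta^2\}\Big).$$
Because $1<p<2$, summing geometric series yields
$$\mathbb E\sum_{j\ge0}2^{-jp}Q(2^{-j})\le K\Big(1+\sum_t\rho_t^p\Big)<\infty.$$
In particular, $Q(1)<\infty$ almost surely, so the sequence $z_t$ has finite diameter $\Delta$. Sorting increments by dyadic size, we conclude that almost surely
$$V_p(z)^p\le\Delta^pQ(1)+4^p\sum_{j\ge1}2^{-jp}Q(2^{-j})<\infty.\qquad∎$$

## 5. Conclusions

We have found the step sizes for which SGD, SHB, and SNAG have finite drift length on all smooth convex problems in a given dimension $d\ge2$. The threshold exponent is $2/3$ for persistent noise and $1/2$ for noise that vanishes at the optimum, while no decay is needed under strong growth. A fixed momentum does not change these thresholds.

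Two questions remain. Our constant $c_d$ is of order $d^{-O(d)}$, and we have not determined the best dependence of $\mathbb E\Lambda$ on $d$. Also, our lower bound for $C=0$ uses a general oracle satisfying the ABC condition. We do not know whether $\alpha_t=O(t^{-1/2})$ remains necessary when the $g_t$ are required to be gradients of convex sample losses.

## References

- J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 2010.
- A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 2015.
- J.-B. Fest, A. Repetti, and E. Chouzenoux. A stochastic use of the Kurdyka–Łojasiewicz property: investigation of optimization algorithms behaviours in a non-convex differentiable framework. arXiv:2302.06447, 2023.
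- C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.*, 2021.
- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *Trans. Mach. Learn. Res.*, 2023.
- D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete*, 1976.
- J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022. arXiv:2202.04295.
- P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 1991.
- M. Neri, N. Pischke, and T. Powell. Generalized fluctuation bounds for stochastic algorithms in the presence of compactness. arXiv:2602.22741, 2026.
- R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 2000.
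- W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.
- S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.
- G. Pisier and Q. Xu. The strong $p$-variation of martingales and orthogonal series. *Probab. Theory Related Fields*, 1988.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.
- O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

## Appendix A. Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** Part (a) follows from monotonicity of $\nabla f$. Applying it to $x$ and $\Phi_rx$, dividing by $r$, and letting $r\to0$ shows that $\|\nabla f\|$ is nonincreasing along the flow. So is $f$, because $\frac d{ds}f(\Phi_sx)=-\|\nabla f(\Phi_sx)\|^2$. Differentiating $\|\Phi_sx-w\|^2$ and using convexity gives
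$$\|\Phi_sx-w\|^2\le\|x-w\|^2-2\int_0^s\big(f(\Phi_rx)-f(w)\big)\,dr,$$
which implies (b). Part (c) is (b) at time $r$ with $w=\Phi_sx$. For (d), take $w=\Phi_sx$ in the last display and use $f(\Phi_rx)-f(\Phi_sx)\ge(s-r)\|\nabla f(\Phi_sx)\|^2$. ∎

**Proof of Lemma 1.** By Proposition 1(a), the integrand defining $\Psi$ is $1$-Lipschitz in $x$, and it vanishes at $x_*$. It is at least $\langle u,x-x_*\rangle$, which has mean zero. This proves the first assertions.

Suppose that $\ell=\|x-\Phi_sx\|>0$, and put $b_r=x-\Phi_rx$ for $r\ge s$. For $s\le r\le r'$, Proposition 1(c) gives $\|b_{r'}-b_r\|\le\|b_{r'}\|$, that is,
$$2\langle b_r,b_{r'}\rangle\ge\|b_r\|^2.$$
Taking $r=s$ shows that $\|b_{r'}\|\ge\ell/2$. Moreover, the unit vectors $b_r/\|b_r\|$ have pairwise nonnegative inner products.

By Carathéodory's theorem, each point in the convex hull of these unit vectors is a convex combination of $d+1$ of them. Its squared norm is at least the sum of the squared weights, so its norm is at least $\varrho=(d+1)^{-1/2}$. Let $u_0$ be the unit vector pointing to the point of least norm in the closed convex hull. The optimality condition for that point gives $\langle u_0,b_r\rangle\ge\varrho\|b_r\|$ for all $r\ge s$.

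For $u$ in the cap $U=\{u\in\mathbb S^{d-1}:\|u-u_0\|\le\varrho/2\}$, it follows that
$$\langle u,x\rangle-\langle u,\Phi_rx\rangle\ge\frac\varrho2\|b_r\|\ge\frac{\varrho\ell}4\qquad(r\ge s).$$
Thus the integrand of $\Psi(x)$ exceeds that of $\Psi(\Phi_sx)$ by at least $\varrho\ell/4$ on $U$, and it is no smaller elsewhere. We may take $c_d=\varrho\,\omega(U)/4$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

Write $G_t=\nabla f(x_t)$, and recall that $z_t-x_t=\kappa v_t$.

**Proof of Lemma 2.** By smoothness and convexity,
$$\langle G_t,z_t-x_t\rangle\ge f(z_t)-f(x_t)-\tfrac L2\kappa^2\|v_t\|^2,\qquad\langle G_t,x_t-w\rangle\ge f(x_t)-f(w).$$
Inserting their sum in
$$\mathbb E_t\|z_{t+1}-w\|^2=\|z_t-w\|^2-2\gamma_t\langle G_t,z_t-w\rangle+\gamma_t^2\,\mathbb E_t\|g_t\|^2$$
proves (3). Now let $w'=\Phi_{\gamma_t}w$. Proposition 1(b) gives
$$\|z_t-w'\|^2\le\|z_t-w\|^2+2\gamma_t\big(f(z_t)-f(w')\big).$$
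Adding this to (3), applied with $w'$, cancels the function values and proves (4). ∎

**Proof of Lemma 3.** Smoothness and the inequality $\|\nabla f\|^2\le2L(f-f^*)$ give
$$f(x_t)-f^*\le2(f(z_t)-f^*)+L\kappa^2\|v_t\|^2\le KY_t.$$
By Assumption 2, it follows that
$$\gamma_t^2\,\mathbb E_t\|g_t\|^2\le B\gamma_t^2\|G_t\|^2+Kn_t,\qquad\mathbb E_t\|g_t\|^2\le K(Y_t+1).\tag{16}$$
The first of these proves the bound on $q_t$ when $\gamma_t\le1$.

Convexity of the squared norm gives $\|v_{t+1}\|^2\le\beta\|v_t\|^2+\gamma_t^2\|g_t\|^2$. Also,
$$\mathbb E_tf(z_{t+1})\le f(z_t)-\gamma_t\langle\nabla f(z_t),G_t\rangle+\tfrac L2\gamma_t^2\,\mathbb E_t\|g_t\|^2,$$
where $\langle\nabla f(z_t),G_t\rangle\ge\frac12\|G_t\|^2-\frac12L^2\kappa^2\|v_t\|^2$. Combining these with (16),
$$\mathbb E_tY_{t+1}\le Y_t-\Big(\tfrac12-\big(1+\tfrac L2\big)B\gamma_t\Big)\gamma_t\|G_t\|^2-\Big(1-\beta-\tfrac12L^2\kappa^2\gamma_t\Big)\|v_t\|^2+Kn_t.$$
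Both brackets are at least $c$ if $\gamma_*$ is small enough. This proves (5).

Let $U_t=\|z_t-x_*\|^2+\lambda Y_t$. Add (3) with $w=x_*$ to $\lambda$ times the second inequality of (5), and use $\gamma_t\|v_t\|^2\le D_t$. For a sufficiently large constant $\lambda$, the terms in $D_t$ can be dropped. Since $A\gamma_t\to0$, we obtain for all large $t$
$$\mathbb E_tU_{t+1}\le U_t-2\gamma_tY_t+K\gamma_t^2(AY_t+C)\le U_t-\gamma_tY_t+KC\gamma_t^2.$$
Taking expectations and summing shows that $\sup_t\mathbb EU_t<\infty$ and $\sum_t\gamma_t\mathbb EY_t<\infty$. Together with (16), this gives (6). ∎

## Appendix C. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Suppose that the event $F=\{\sum_t|X_t|^p\le r\}$ has probability $\pi_0>0$ for some finite $r$. By scaling, there is an $\eta>0$ such that $\mathbb P(|X_t|^p<\eta\,\mathbb E|X_t|^p)\le\pi_0/2$ for every $t$. Then
$$r\ge\sum_t\mathbb E\big[|X_t|^p\mathbf 1_F\big]\ge\frac{\eta\pi_0}2\sum_t\mathbb E|X_t|^p=\infty,$$
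a contradiction. ∎

**Proof of Lemma 5.** Each $x_t$ is centered Gaussian. By Lemma 4, it suffices to derive a contradiction from $\sum_t\gamma_t\mathbb E|x_t|<\infty$.

By (1), $|v_{t+1}|\le\frac12|v_t|+|x_{t+1}|+|x_t|$, so $|v_t|\le3\sum_{s\le t}2^{s-t}|x_s|$. Assumption 3 then gives $\sum_t\gamma_t\mathbb E|v_t|\le6M\sum_t\gamma_t\mathbb E|x_t|$. Hence $\mu_t=\mathbb E|x_t|+\mathbb E|z_t|$ satisfies $\sum_t\gamma_t\mu_t<\infty$.

Partition the positive integers greedily into consecutive blocks $P_1,P_2,\dots$ with $\bar\gamma_1\le\sum_{t\in P_j}\gamma_t\le2\bar\gamma_1$. Let $s_j$ minimize $\mu_t$ over $P_j$, so that $\sum_j\mu_{s_j}<\infty$. For $j\ge2$, recursion (2) gives
$$\sum_{t=s_{j-1}}^{s_{j+1}-1}\gamma_t\sigma_t\zeta_t=z_{s_{j-1}}-z_{s_{j+1}}-L\sum_{t=s_{j-1}}^{s_{j+1}-1}\gamma_tx_t.$$
The left-hand side is centered Gaussian with variance at least $W_j=\sum_{t\in P_j}\gamma_t^2\sigma_t^2$. The expected absolute values of the right-hand sides are summable over $j$. Therefore $\sum_j\sqrt{W_j}<\infty$.

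Fix $m$ and let $\underline\sigma=\min_{t\le m}\sigma_t$. If $P_{j+1}$ meets $[1,m]$, then $P_j\subset[1,m]$, and Assumption 3 gives
$$\sqrt{W_j}\ge\underline\sigma\Big(\frac{\bar\gamma_1}M\max_{t\in P_{j+1}}\gamma_t\Big)^{1/2}\ge\frac{\underline\sigma}{2\sqrt{M\bar\gamma_1}}\sum_{t\in P_{j+1}}\gamma_t^{3/2}.$$
Summing over these $j$,
$$\underline\sigma\sum_{t\le m}\gamma_t^{3/2}\le\sigma_1\sum_{t\in P_1}\gamma_t^{3/2}+2\sqrt{M\bar\gamma_1}\sum_j\sqrt{W_j}.$$
The right-hand side is finite and independent of $m$, contradicting (14). ∎
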